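# State-by-State Limits to Inference in Micro-Macro Local Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In micro-macro panels, a state-dependent impulse response is thought to be estimable at rate $T^{-1/2}$ at states exposed to aggregate noise, and much faster elsewhere. We study how short a confidence interval can be at each state. Coverage is required under the identifying conditions of David, Giacomini, Jiao and Wang (2026), with a bounded shock and known bounds on the response's Hölder norm of order $\kappa\ge1$ and on conditional outcome moments of order $q>2$. At benchmark processes, whose noise is i.i.d. and independent of the shock, we bound the expected length of every such interval below by an explicit modulus. A single band, valid in finite samples, attains this modulus up to a factor $\log N$ under regularity conditions and $N\ge T^{1-1/q}$, without knowing the noise covariance. The modulus is never below $T^{-1+1/q}$. The aggregate variance at a state determines its order if the aggregate noise has smoothness at least $\kappa(q-2)/(2q-2)$, which is $\kappa/2$ for bounded outcomes. This threshold is sharp. Below it, exposed states can be learned polynomially faster than $T^{-1/2}$, and unexposed states polynomially more slowly than if aggregate noise were absent.

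## 1 Introduction

Local projections (LPs) with nonparametric state dependence converge at different rates at different states. These rates belong to one estimator, however, and need not describe what the data can reveal. David, Giacomini, Jiao and Wang (2026), henceforth DGJW, identify the causal response $g_h(\cdot)$ of a micro outcome to an aggregate shock $X_t$ from shock exogeneity and the restriction
$$
E[Y_{i,t+h}\mid\mathcal F_{t-1},X_t]=g_h(Z_{i,t-1})X_t+r_{i,h}(\mathcal F_{t-1}).\tag{1}
$$
With $N$ units and $T$ periods, their sieve estimator has effective sample size $T$ at states exposed to aggregate noise. The effective sample size can reach $NT$ where the exposure vanishes. This suggests a two-regime rule, under which the precision available at a state can be read from the aggregate variance at that state.

This paper determines when the rule is right and what replaces it otherwise. We call an interval *honest* if it has correct coverage under every data-generating process (DGP) that satisfies DGJW's identifying conditions and given bounds on the shock, on smoothness and on moments. There are three results.

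First, we prove a lower bound for each state and each covariance function of the aggregate noise. A change in the response can be concealed by a small correlation between the shock and other aggregate innovations, by idiosyncratic noise, or by aggregate events too rare to appear in the sample. The largest smooth change that the three can jointly conceal defines a modulus $\omega(z)$. At benchmark DGPs, which have i.i.d. noise independent of the shock and may have endogenous states, every honest interval has expected length of order at least $\omega(z)$. This holds even for an interval tailored to the true DGP.

Second, we evaluate the modulus. It has a floor of $T^{-1+1/q}$ that no cross section can lower. Apart from this floor, the two-regime rule holds for all panel shapes if the aggregate noise is smooth enough in the state. For bounded outcomes, it must be half as smooth as the response. At every lower smoothness, we give examples in which the rule fails by a power of $T$, in both directions.

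Third, we attain the bound. One confidence band covers the whole response function in finite samples, with no stationarity, mixing or cross-sectional independence. Under regularity conditions and $N\ge T^{1-1/q}$, its expected width at every state is at most a multiple of $\omega(z)\log N$. The difficulty is that the best cross-sectional weights depend on a covariance matrix whose dimension can far exceed $T$.

Existing results for micro-macro panels concern particular estimators. Almuzara and Sancibrián (2025) obtain inference for finite-dimensional LP coefficients that is robust to the strength of aggregate noise. Ablay, Xu and Wang (2026) compare the rates of panel LPs and panel VARs, and their $T^{-1/2}$ lower bound applies to the LP estimator. DGJW give bands across rate regimes, but under strong aggregate dependence their condition (U-Growth) forces $N=o(T)$. Our lower bound covers all honest procedures, and our band allows $N$ to be arbitrarily large.

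The problem also resembles estimating the mean of functional data (Cai and Yuan, 2011; Berger, Hermann and Holzmann, 2023). Those minimax rates take a worst case over covariances, so they always contain a $T^{-1/2}$ term and do not distinguish between states.

Our arguments draw on three sources. Moduli of continuity govern inference in Gaussian models with known covariance (Donoho, 1994; Cai and Low, 2004; Armstrong and Kolesár, 2018), and the first two components of $\omega$ come from that theory. The third is a quantitative form of the rare-event argument of Bahadur and Savage (1956), as in Devroye, Lerasle, Lugosi and Oliveira (2016). Finally, Arkhangelsky and Korovkin (2019) learn unit weights from past periods to cancel aggregate confounders, and Chen (2023) connects such weights to online learning. We use an online regression bound of the type in Kivinen and Warmuth (1997) and Gentile (2003). What makes our bounds meet is that the cost of learning the weights matches, up to a logarithm, the cost that rare events impose in any case.

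Section 2 gives examples, Section 3 states and evaluates the lower bound, and Section 4 constructs the band. Section 5 concludes, and the Appendix contains all proofs.

## 2 A Simple Framework: Three Kinds of Aggregate Noise

Let the state lie in $[0,1]$ and suppose that
$$
Y_{it}=g(Z_{i,t-1})X_t+F_t(Z_{i,t-1})+\varepsilon_{it},
$$
where $F_t$ is the effect of unobserved aggregate innovations. Consider three specifications, driven by independent random signs.

- **DGP 1 (smooth exposure):** $F_t(z)=\xi_t$.
- **DGP 2 (kinked exposure):** $F_t(z)=\xi_t\{1+(z-\tfrac12)_+\}$.
- **DGP 3 (isolated unexposed state):** $F_t$ is Lipschitz, its standard deviation is of order $|z-\tfrac12|$, and separate innovations act at different distances from $\tfrac12$. Equation (5) gives the formula.

In DGP 1, a sample correlation between $X_t$ and $\xi_t$ looks like a constant added to $g$. An error of order $T^{-1/2}$ is unavoidable.

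In DGP 2, the same correlation also leaves a kink in the estimated response. A smooth $g$ cannot produce a kink, so its size measures the error and permits a correction at every state.

In DGP 3 there is no aggregate noise at $z=\tfrac12$. But a window of width $b$ around that state admits aggregate noise of order $b/\sqrt T$ and idiosyncratic noise of order $(NTb)^{-1/2}$. The best compromise is $T^{-1/2}N^{-1/3}$.

Table 1 reports the rates that follow from our theorems. The two-regime rule is correct for DGP 1, too pessimistic for DGP 2, and too optimistic for DGP 3.

**Table 1.** Interval length at $z=\tfrac12$, up to logarithms, with bounded outcomes, $\kappa=4$ and $N=T$.

| | Aggregate variance at $z$ | Two-regime rule | Shortest honest interval |
|---|---|---|---|
| No aggregate noise | 0 | $T^{-8/9}$ | $T^{-8/9}$ |
| DGP 1 | 1 | $T^{-1/2}$ | $T^{-1/2}$ |
| DGP 2 | 1 | $T^{-1/2}$ | $T^{-2/3}$ |
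| DGP 3 | 0 | $T^{-8/9}$ | $T^{-5/6}$ |

## 3 Limits to Inference on State-Dependent Responses

### 3.1 The Lower Bound

We observe $(Y_{it},X_t,Z_{i,t-1})$ for $i\le N$ and $t\le T$, with $Z_{it}\in[0,1]$. The information set $\mathcal F_t$ is generated by all outcomes, states and shocks dated $t$ or earlier. Fix a horizon $h\ge0$ and constants $\kappa\ge1$, $q\in(2,\infty]$, $B>1$ and $\alpha\in(0,\frac12)$. Throughout, $N\ge2$, $T>h$ and $g=g_h$.

For $\gamma>0$ and $r=\lceil\gamma\rceil-1$, define the Hölder norm and its unit ball by
$$
\|f\|_{(\gamma)}=\sum_{j=0}^r\sup|f^{(j)}|+\sup_{y\ne y'}\frac{|f^{(r)}(y)-f^{(r)}(y')|}{|y-y'|^{\gamma-r}},\qquad \mathcal G=\{f:\|f\|_{(\kappa)}\le1\}.
$$
Functions in $\mathcal G$ are bounded by one and are 1-Lipschitz.

**Assumption 1 (Identification).** $E[X_t\mid\mathcal F_{t-1}]=0$. At every horizon, (1) holds and the potential outcomes are mean independent of $X_t$ given $\mathcal F_{t-1}$.

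**Assumption 2 (Bounds).** $|X_t|\le1$, $g\in\mathcal G$, and $E[|Y_{i,t+h}|^q\mid\mathcal F_{t-1}]\le B^q$. For $q=\infty$, the last condition means $|Y_{i,t+h}|\le B$.

Assumption 1 collects Assumptions 1–3 of DGJW. Let $\mathcal P$ be the class of DGPs satisfying Assumptions 1 and 2. An interval for $g(z)$ is *honest* if its coverage is at least $1-\alpha$ under every DGP in $\mathcal P$, at the given $(N,T)$.

The next two conditions describe the DGPs at which we evaluate length. Neither is needed for coverage. Both involve a fixed constant $C_0$.

**Assumption 3 (Regular DGP).** The DGP is in $\mathcal P$ and
$$
Y_{i,t+h}=g(Z_{i,t-1})X_t+F_t(Z_{i,t-1})+\varepsilon_{it},\tag{2}
$$
where, for each $t$:

1. $F_t$ is a random function with $E\|F_t\|_{BV}^4\le C_0$, where $\|\cdot\|_{BV}$ is the supremum norm plus the total variation.
2. $E[(\sum_ic_i\varepsilon_{it})^2\mid Z_{1,t-1},\dots,Z_{N,t-1}]\le C_0\sum_ic_i^2$ for all $c\in\mathbb R^N$.
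3. $E[X_t^2\mid\mathcal F_{t-1}]\ge1/C_0$.
4. The gap $D_t=\sup_z\min_i|Z_{i,t-1}-z|$ satisfies $ED_t^2\le C_0(\log N/N)^2$.

Aggregate noise may have jumps, any number of factors, and arbitrary serial dependence. The gap condition holds if, given the aggregate history, the states are independent with densities bounded away from zero. Their distribution may move with past shocks.

**Assumption 4 (Benchmark DGP).** The DGP is regular, and:

1. $F_t=F(\cdot,\xi_t)$ for a random vector $\xi_t$. The arrays $\{X_t\}$, $\{\xi_t\}$ and $\{\varepsilon_{it}\}$ are each i.i.d. and are mutually independent.
2. $F_t(z)$ and $\varepsilon_{it}$ have mean zero, and $\varepsilon_{it}$ has Fisher information for location at most $C_0$.
3. Each $Z_{it}$ has a density bounded by $C_0$. It is a function of $(X_s)_{s\le t}$ and of auxiliary variables that are independent of the three arrays.
4. $\|g\|_{(\kappa)}\le\frac12$ and $\sup_z\|F_t(z)\|_{L^q}+\|\varepsilon_{it}\|_{L^q}\le B-1$.

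For a regular DGP, let $F$ denote $F_t$ at a date drawn uniformly from $1,\dots,T-h$. Set
$$
\eta=T^{-1+1/q}.
$$
Call $f\in\mathcal G$ *concealable* if, for some random variable $a$ and measurable functions $f_2,f_3$,
$$
f=E[aF(\cdot)]+f_2+f_3,\qquad Ea^2\le\frac1T,\qquad\int_0^1f_2^2\le\frac1{NT},\qquad\sup|f_3|\le\eta.\tag{3}
$$
Our modulus is
$$
\omega(z)=\sup\{f(z):f\text{ is concealable}\}.
$$
It depends on the DGP only through the kernel $E[F(y)F(y')]$. It is 1-Lipschitz in $z$. The constant function $\eta$ is concealable, so $\omega(z)\ge\eta$.

Positive constants $c$ and $C$, including those implicit in $\asymp$, depend only on $h,\kappa,q,B,C_0,\alpha$ and, where it appears, $\gamma$.

**Theorem 1 (Lower bound).** *For all $N$ and $T$, every benchmark DGP $P$ and every $z\in[0,1]$, each honest interval $I$ for $g(z)$ satisfies*
$$
E_P|I|\ge c\,\omega(z).
$$
*Moreover, there is a $Q\in\mathcal P$ such that every estimator of $g(z)$ errs by at least $c\,\omega(z)$ with probability at least $\frac14$ under $P$ or under $Q$.*

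**Remark 1 (The floor).** Even when $F=0$, no honest interval has expected length below $cT^{-1+1/q}$, whatever $N$ is. DGJW also assume a uniform moment bound on the *standardized* score, which $\mathcal P$ does not impose, so their results are not contradicted. Theorem 1 shows that intervals shorter than this require some restriction beyond identification, smoothness and outcome moments.

### 3.2 Economic Content of the Bound

Let $\sigma(z)=\{EF(z)^2\}^{1/2}$, and define
$$
\underline\omega=\max\{(NT)^{-\kappa/(2\kappa+1)},\ \eta\},\qquad\gamma^*=\kappa\,\frac{q-2}{2q-2},
$$
with $\gamma^*=\kappa/2$ when $q=\infty$. After allowing for the floor, the two-regime rule says that
$$
\omega(z)\asymp\frac{\sigma(z)}{\sqrt T}+\underline\omega.\tag{4}
$$

To write down the general form of DGP 3, fix a smooth nondecreasing $\chi$ that equals zero on $(-\infty,\frac12]$ and one on $[1,\infty)$. Let $\chi_m(z)=\chi(2^m|z-\frac12|)$. With independent random signs $\zeta_m$, which can be read from the binary digits of one uniform innovation, set
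$$
F(z)=\sum_{m\ge1}\zeta_m2^{-m\gamma}\{\chi_m(z)-\chi_{m-1}(z)\}.\tag{5}
$$

**Theorem 2 (Smoothness threshold).** *The following hold uniformly in $N$, $T$ and $z$.*

**(a)** *If $E\|F\|_{(\gamma)}^2\le C_0$ for some $\gamma\ge\gamma^*$, then (4) holds.*

**(b)** *Let $0<\gamma<\kappa$ and $F(z)=\xi\{1+(z-\frac12)_+^\gamma\}$, with $\xi$ a random sign. Then $\|F\|_{(\gamma)}\le C$ and $\sigma\ge1$, yet at every state*
$$
\omega(z)\asymp\underline\omega+\min\{T^{-1/2},\ \underline\omega^{\,1-\gamma/\kappa}\}.
$$

**(c)** *Let $0<\gamma<\kappa$ and let $F$ be given by (5). Then $\|F\|_{(\gamma)}\le C$ and $\sigma(z)\asymp|z-\frac12|^\gamma$, and*
$$
\omega(\tfrac12)\asymp\underline\omega+T^{-1/2}N^{-\gamma/(2\gamma+1)}.
$$
*This is the largest possible order at a zero of $\sigma$ among all $F$ with $E\|F\|_{(\gamma)}^2\le C_0$.*

**(d)** *For every $0<\gamma<\gamma^*$, formula (4) fails by a power of $T$ in both directions. It overstates $\omega$ in (b) when $N\ge T^2$. It understates $\omega(\frac12)$ in (c) when $N\asymp\eta^{-(2\gamma^*+1)/\kappa}$.*

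The noise processes in (b) and (c) do not depend on $(N,T)$ and have bounded $\|\cdot\|_{BV}$ norm. After multiplication by a constant, which leaves the order of $\omega$ unchanged, they are admissible in a benchmark DGP.

**Remark 2 (Optimal inference can be nonlocal).** In (b), take $z<\frac12$ and an honest interval that uses only the outcomes of units with states below $\frac12$. Those data have the same law as when $F\equiv\xi$. Theorems 1 and 2(a) then give expected length at least $cT^{-1/2}$. Any faster rate must therefore use units whose states are a fixed distance from $z$.

**Remark 3 (Isolated unexposed states).** The term $T^{-1/2}N^{-\gamma/(2\gamma+1)}$ in (c) comes from adding a constant to $g$, and its proof uses no rare events. It therefore also binds a researcher who knows that state dependence is linear.

## 4 Estimation and Inference

### 4.1 Recursively Weighted LP

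The estimator regresses a weighted cross-sectional average on the shock. The weights are chosen from past data to balance fit, worst-case bias and their own size.

To remove overlap, we use the $n=\lfloor T/(h+1)\rfloor$ dates $t_s=1+(s-1)(h+1)$. Write $x_s=X_{t_s}$ and $d_s=D_{t_s}$, and set
$$
\tau=BT^{1/q},\qquad L=\log(6NT/\alpha),\qquad p=1+1/L.
$$
Divide $[0,1]$ into $N$ equal cells with midpoints $z_j$. Let $i(j,s)$ be the unit whose state at date $t_s-1$ is closest to $z_j$, with ties broken by index. Let $y_s\in\mathbb R^N$ have $j$th entry $Y_{i(j,s),t_s+h}$, clipped to $[-\tau,\tau]$.

**Algorithm 1.** For each grid point $z$:

1. For $k\in\mathbb R^N$ and $\beta\in\mathbb R$, define
$$
\operatorname{bias}(k)=\sup_{f\in\mathcal G}\Big|\sum_jk_jf(z_j)-f(z)\Big|,
$$
$$
\Psi_s(k,\beta)=\sum_{r=1}^s(k^\top y_r-\beta x_r)^2+n^2\operatorname{bias}(k)^2+8L\tau^2\|(k,\beta)\|_p^2.
$$
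2. For $s=1,\dots,n$, let $(k_s,\beta_s)$ minimize the strictly convex function $\Psi_{s-1}$. Let $\Phi=\min\Psi_n$.
3. Regress $k_s^\top y_s$ on $x_s$ without an intercept. Call the slope $\widehat g(z)$ and the residual sum of squares $\mathrm{RSS}$.

### 4.2 Confidence Band

Let $S=\sum_sx_s^2$ and $\Gamma=\sum_sd_s/(\tau\sqrt L)$. If $S<36L$, report $[-1,1]$ at every state. Otherwise, at a grid point report $\widehat g(z)\pm\widehat w(z)$, where
$$
\widehat w(z)=\frac2S\Big\{3\sqrt{L\cdot\mathrm{RSS}}+(20\sqrt L+\Gamma)\sqrt\Phi\Big\}.\tag{6}
$$
At any other state, use the interval of the nearest grid point, widened by $1/N$ on each side. Intersect all intervals with $[-1,1]$ and call the result $\mathcal C(z)$. The construction uses $(\kappa,q,B)$ but neither $C_0$ nor the law of $F$.

### 4.3 Finite-Sample Properties

**Theorem 3 (Attainability).**

**(a)** *For all $N$ and $T$ and every DGP in $\mathcal P$,*
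$$
P\{g(z)\in\mathcal C(z)\text{ for all }z\in[0,1]\}\ge1-\alpha.
$$

**(b)** *If the DGP is regular and $N\ge T^{1-1/q}$, then for every $z$,*
$$
E|\mathcal C(z)|\le C\,\omega(z)\log N.
$$

Together, Theorems 1 and 3 show that at every benchmark DGP with $N\ge T^{1-1/q}$, and at every state,
$$
c\,\omega(z)\le\inf_{I\text{ honest}}E|I|\le E|\mathcal C(z)|\le C\,\omega(z)\log N.
$$
An honest interval designed for one state and one benchmark DGP can thus improve on the band by at most a logarithmic factor.

**Remark 4 (Scope).** Outside the benchmark class, part of $F_t$ may be predictable or driven by observed intermediate shocks. Theorem 3 still applies, but controls may then reduce the width further. The constants in (6) are conservative, and the band is uninformative at typical quarterly sample sizes. Its role here is to establish which rates are attainable.

## 5 Conclusion

With a bounded shock and known smoothness and moment bounds, one modulus describes the precision of honest inference at each state of a benchmark micro-macro panel. It reduces to the two-regime rule, with a floor, when aggregate noise is smooth enough. With rougher noise, the variance at a state can mislead in either direction. We have not determined the exact logarithmic factor, and we have not shown attainability for $N<T^{1-1/q}$ or treated unbounded shocks.

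## Appendix: Proofs

We often use the following scaling property. If $f$ satisfies $\|f\|_{(\kappa)}\le C$ and (3) with each bound multiplied by a constant, then a constant multiple of $f$ is concealable. Hence $f(z)\le C\omega(z)$.

### A. Proof of Theorem 1

Choose a concealable $f$ with $f(z)\ge\omega(z)/2$. Replacing $a$ by its conditional expectation, we may take it to be a function of $\xi$.

**Step 1: Truncation.** Define
$$
a^\circ=a1\{|a|\le1\}-E[a1\{|a|\le1\}],\qquad f_3^\circ=f_3+E[a1\{|a|>1\}F].
$$
Then $Ea^\circ=0$, $|a^\circ|\le2$ and $E(a^\circ)^2\le1/T$. Because $EF=0$,
$$
f=E[a^\circ F]+f_2+f_3^\circ.
$$
Let $q'\in[1,2)$ be the conjugate exponent of $q$. Hölder's inequality gives
$$
|E[a1\{|a|>1\}F(y)]|\le B\big(E|a|^{q'}1\{|a|>1\}\big)^{1/q'}\le BT^{-1/q'}=B\eta.
$$
So $\sup|f_3^\circ|\le2B\eta$. From (3) we also have $\sup|f_2|\le1+B+1\le3B$.

**Step 2: The alternative.** Let $0<\delta\le1/(10B)$. Under $Q$, the shocks, states and idiosyncratic errors are generated as under $P$. Given $X_t=x$, the innovation $\xi_t$ has density $1+\delta^2xa^\circ$ relative to its law under $P$. We generate it as a function of $X_t$ and an independent uniform variable. Its marginal law is unchanged because $EX_t=0$.

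Let $R_t$ be i.i.d. Bernoulli$(\delta/T)$, independent of everything else, and set
$$
Y_{i,t+h}=\{g+\delta^2f_2+\delta TR_tf_3^\circ\}(Z_{i,t-1})X_t+F(Z_{i,t-1},\xi_t)+\varepsilon_{it}.
$$
Date-$t$ innovations are independent of $\mathcal F_{t-1}$. Therefore
$$
E_Q[Y_{i,t+h}\mid\mathcal F_{t-1},X_t]=(g+\delta^2f)(Z_{i,t-1})X_t,
$$
and $g+\delta^2f\in\mathcal G$.

At horizons below $h$, the outcome does not involve date-$t$ innovations. At horizons above $h$, its conditional mean is zero. Thus (1) holds with zero slope at all other horizons. Potential outcomes, obtained by setting $X_t=x$ in these equations, are independent of $X_t$ given $\mathcal F_{t-1}$.

Finally, the conditional $L^q$ norm of the outcome is at most
$$
\tfrac12+3B\delta^2+\delta T(\delta/T)^{1/q}\,2B\eta+(B-1)\le B-\tfrac12+5B\delta\le B.
$$
Hence $Q\in\mathcal P$.

**Step 3: Distance between the laws.** The observed outcomes involve $T$ shock dates. Setting the corresponding $R_t$ to zero changes the law of the data by at most $\delta$ in total variation.

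After doing so, condition on all shocks and states. The two models then differ only in the laws of independent variables: each $\xi_t$ is tilted, and each $\varepsilon_{it}$ is shifted by $\delta^2f_2(Z_{i,t-1})X_t$.

Consider the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$, which is subadditive over independent coordinates. Each tilt contributes at most $\delta^4/T$. A shift of size $v$ contributes at most $C_0v^2/4$, by the Fisher information bound. Since $Ef_2(Z_{i,t-1})^2\le C_0/(NT)$, the expected total is at most $\delta^4(1+C_0^2/4)$.

Total variation is at most the Hellinger distance, so
$$
d_{TV}(P,Q)\le\delta+\delta^2(1+C_0).
$$
Fix $\delta$ so that this is at most $\frac12-\alpha$.

**Step 4: Conclusion.** Under $P$, an honest interval contains both $g(z)$ and $g(z)+\delta^2f(z)$ with probability at least $1-2\alpha-d_{TV}\ge\frac12-\alpha$. These points are at least $\delta^2\omega(z)/2$ apart, which proves the first claim.

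No estimate can be at distance less than $\delta^2\omega(z)/4$ from both points. The two error probabilities therefore sum to at least $1-d_{TV}\ge\frac12$. ∎

### B. Proof of Theorem 2

**Step 1: Two general bounds.** Let $b_0=\underline\omega^{1/\kappa}\le1$, so that $(NTb_0)^{-1/2}\le\underline\omega$.

Consider a function bounded by $\underline\omega$ and supported on an interval of length $b_0$. If $\underline\omega=\eta$, it is an admissible $f_3$ in (3). Otherwise its squared integral is at most $b_0^{2\kappa+1}=1/(NT)$, so it is an admissible $f_2$. We call such a function *negligible*. A smooth bump at $z$ of height $b_0^\kappa$ and width $b_0$ is negligible and has bounded $\|\cdot\|_{(\kappa)}$ norm. Hence
$$
\omega(z)\ge c\,\underline\omega.\tag{7}
$$

For $0<b\le1$, choose an interval of length $b$ in $[0,1]$ that contains $z$. Let $K_b$ represent evaluation at $z$ on the polynomials of degree less than $\kappa$, in $L^2$ of that interval. By rescaling, $|K_b|\le C/b$. Taylor's theorem gives $|\int K_b\phi-\phi(z)|\le Cb^\gamma\|\phi\|_{(\gamma)}$ for $\gamma\le\kappa$. For a concealable $f$ with $f_1=E[aF]$, it follows that
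$$
\Big|f(z)-\int K_bf_1\Big|\le C\{b^\kappa+(NTb)^{-1/2}+\eta\}.\tag{8}
$$
If $E\|F\|_{(\gamma)}^2\le C$ with $\gamma\le\kappa$, then $\|f_1\|_{(\gamma)}\le C/\sqrt T$ and $|f_1(z)|\le\sigma(z)/\sqrt T$. Thus
$$
\omega(z)\le C\Big\{b^\kappa+(NTb)^{-1/2}+\eta+\frac{\sigma(z)+b^\gamma}{\sqrt T}\Big\}.\tag{9}
$$

**Step 2: Part (a).** We may take $\gamma=\gamma^*$. The definition of $\gamma^*$ gives
$$
T^{-1/2}=\eta^{1-\gamma^*/\kappa}\le b_0^{\kappa-\gamma^*}.\tag{10}
$$
So (9) with $b=b_0$ proves the upper bound.

For the lower bound, (7) suffices if $\sigma(z)=0$. Otherwise take $a=F(z)/(\sigma(z)\sqrt T)$, so that $f_1(z)=\sigma(z)/\sqrt T$. Extend $f_1$ beyond $[0,1]$ by its endpoint Taylor polynomials. Convolve it, at bandwidth $b=\eta^{1/\kappa}$, with a smooth compactly supported kernel that reproduces polynomials of degree less than $\kappa$. The usual mollification bounds and (10) show that the result $f$ satisfies
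$$
\|f\|_{(\kappa)}\le CT^{-1/2}b^{\gamma^*-\kappa}=C,\qquad\sup|f-f_1|\le CT^{-1/2}b^{\gamma^*}=C\eta.
$$
By scaling, $\sigma(z)/\sqrt T\le f(z)+C\eta\le C\omega(z)$. Together with (7), this proves (4).

**Step 3: Part (b).** Write $\lambda(y)=1+(y-\frac12)_+^\gamma$. The possible functions $f_1$ are exactly $v\lambda$ with $|v|\le T^{-1/2}$. By (8) at $b=b_0$, every concealable $f$ has $f(z)\le C(\underline\omega+|v|)$.

Let $\psi$ be the residual from projecting $y_+^\gamma$ onto polynomials of degree less than $\kappa$ in $L^2[-\frac12,\frac12]$. It is bounded and nonzero. Integrate (3) against $b_0^{-1}\psi((\cdot-\frac12)/b_0)$. The terms $f$, $f_2$ and $f_3$ each contribute at most $C\underline\omega$ in absolute value, while $f_1$ contributes $vb_0^\gamma\int\psi^2$. Hence $|v|\le Cb_0^{\kappa-\gamma}$, which proves the upper bound.

For the lower bound, let
$$
\lambda_0(y)=1+(y-\tfrac12)_+^\gamma\,\chi\big((y-\tfrac12)/b_0\big),\qquad v=\min\{T^{-1/2},b_0^{\kappa-\gamma}\}.
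$$
For $j\ge1$ we have $|\lambda_0^{(j)}(y)|\le C_j(b_0+|y-\frac12|)^{\gamma-j}$, so $\|\lambda_0\|_{(\kappa)}\le Cb_0^{\gamma-\kappa}$. Thus $f=v\lambda_0$ has bounded norm, and $f-v\lambda$ is negligible. Since $f\ge v$, scaling gives $\omega(z)\ge cv$. Combine this with (7).

**Step 4: Part (c).** On $[0,1]$ we have $\chi_0=0$. At $y\ne\frac12$, the functions $\chi_m-\chi_{m-1}$ sum to one. At most two are nonzero, and those have $2^{-m}\asymp|y-\frac12|$. It follows that $\sigma(y)\asymp|y-\frac12|^\gamma$ and $|F^{(j)}(y)|\le C_j|y-\frac12|^{\gamma-j}$, whence $\|F\|_{(\gamma)}\le C$. The total variation of $F$ is at most $4\sum_m2^{-m\gamma}$.

The upper bound, for any $F$ as in the statement, is (9) with $\sigma(z)=0$ and $b=\min\{b_0,N^{-1/(2\gamma+1)}\}$.

For the lower bound, choose an integer $M\ge1$ with $2^M\asymp N^{1/(2\gamma+1)}$, and set
$$
v=cT^{-1/2}2^{-M\gamma},\qquad a=v\sum_{m\le M}2^{m\gamma}\zeta_m,\qquad f_2=v(1-\chi_M).
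$$
Then $E[aF]=v\chi_M$. For small $c$, we have $|a|\le T^{-1/2}$ and $\int f_2^2\le2v^22^{-M}\le1/(NT)$. So the constant function $v$ is concealable with $f_3=0$. Combine this with (7).

Here $f_3^\circ=0$ in the proof of Theorem 1, which justifies Remark 3.

**Step 5: Part (d).** If $N\ge T^2$, then $\underline\omega=\eta$ because $\kappa\ge1$. Part (b) and (10) give $\omega(z)\asymp T^{-1/2}\eta^{(\gamma^*-\gamma)/\kappa}$, whereas the right side of (4) is of order $T^{-1/2}$.

Now put $b=\eta^{1/\kappa}$ and let $N\asymp b^{-(2\gamma^*+1)}$. By (10), $NT\asymp b^{-(2\kappa+1)}$, so the right side of (4) at $z=\frac12$ is of order $\eta$. Part (c) instead gives $\omega(\frac12)\asymp\eta\,b^{-(\gamma^*-\gamma)/(2\gamma+1)}$. ∎

### C. Proof of Theorem 3

Fix a grid point $z$ and write $\theta=g(z)$. Let $E_s$ denote expectation given $\mathcal F_{t_s-1}$. The variables $k_s$, $\beta_s$, $d_s$ and $i(j,s)$ are measurable with respect to that information set, and $(x_s,y_s)$ is observed by date $t_{s+1}-1$. Put $e_s=k_s^\top y_s-\beta_sx_s$.

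**Lemma 1 (Pathwise bounds).** *For every realization of the data,*
$$
\Phi\le n^2,\qquad n\operatorname{bias}(k_s)\le\sqrt\Phi,\qquad\tau\sqrt L\,\|k_s\|_1\le\sqrt\Phi,\qquad\sum_se_s^2\le2\Phi.
$$

*Proof.* For $w\in\mathbb R^{N+1}$, we have $\|w\|_1^2\le(N+1)^{2/L}\|w\|_p^2\le8\|w\|_p^2$. Write $w_s=(k_s,\beta_s)$. The first three claims follow from
$$
\Psi_{s-1}(w_s)\le\Phi\le\Psi_n(0)=n^2.
$$

For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball, Carlen and Lieb, 1994). The other terms of $\Psi_{s-1}$ are convex, so
$$
\Psi_{s-1}(w)\ge\min\Psi_{s-1}+8\tau^2\|w-w_s\|_p^2\ge\min\Psi_{s-1}+\tau^2\|w-w_s\|_1^2.
$$
The entries of $v_s=(y_s,-x_s)$ are bounded by $\tau$. Therefore
$$
\Psi_s(w)\ge\min\Psi_{s-1}+\{(w-w_s)^\top v_s\}^2+(w^\top v_s)^2\ge\min\Psi_{s-1}+\tfrac12e_s^2.
$$
Minimize over $w$ and sum over $s$. ∎

**Lemma 2 (Good fixed weights exist).** *Suppose the DGP is regular and $1/N\le\eta$. Let $\mathbf F=(F(z_j))_{j\le N}$. There is a nonrandom $k$ with*
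$$
\operatorname{bias}(k)+\sqrt{\frac{E(k^\top\mathbf F)^2}{T}}+\frac{\|k\|_2}{\sqrt T}+\eta\|k\|_1\le C\omega(z).
$$

*Proof.* The sum of the last three terms is the support function of the compact convex set
$$
\mathcal S=\{E[a\mathbf F]+v+v':\ Ea^2\le1/T,\ \|v\|_2^2\le1/T,\ \|v'\|_\infty\le\eta\}.
$$
Write $\mathbf f=(f(z_j))_j$. Since $\mathcal G$ is symmetric, the left side of the claim equals
$$
\max_{f\in\mathcal G,\ \mathbf s\in\mathcal S}\{f(z)-k^\top(\mathbf f-\mathbf s)\}.
$$
The set $\mathcal G$ is convex, and it is compact in the uniform norm by Arzelà–Ascoli. The objective is continuous and affine in each argument. By Sion's (1958) minimax theorem, the infimum over $k$ and the maximum can be interchanged. The infimum is therefore $\max\{f(z):f\in\mathcal G,\ \mathbf f\in\mathcal S\}$.

Take such an $f$, with $\mathbf f=E[a\mathbf F]+v+v'$. Let $f_1=E[aF]$, so that $\|f_1\|_{BV}\le C/\sqrt T$. For $y$ in cell $j$, define
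$$
f_2(y)=v_j+f_1(z_j)-f_1(y),\qquad f_3(y)=v_j'+f(y)-f(z_j).
$$
Then $f=f_1+f_2+f_3$, and
$$
\int f_2^2\le\frac2N\big(\|v\|_2^2+\|f_1\|_{BV}^2\big)\le\frac C{NT},\qquad\sup|f_3|\le\eta+\frac1N\le2\eta.
$$
Scaling gives $f(z)\le C\omega(z)$. Since $\omega(z)>0$, a near-minimizing $k$ proves the lemma. ∎

**Step 1: Conditional bias.** Let $u_s=x_s(k_s^\top y_s-\theta x_s)$ and $m_s=E_su_s$. Assumption 1 gives
$$
E_s[x_sY_{i,t_s+h}]=g(Z_{i,t_s-1})\,E_sx_s^2.
$$
By Assumption 2, each clipping error has conditional absolute mean at most $B^q\tau^{1-q}=\tau/T$ and conditional second moment at most $\tau^2/T$. There is no clipping error when $q=\infty$. Since $g$ is 1-Lipschitz, Lemma 1 yields
$$
|m_s|\le\operatorname{bias}(k_s)+\|k_s\|_1\Big(d_s+\frac\tau T\Big)\le\sqrt\Phi\Big(\frac2n+\frac{d_s}{\tau\sqrt L}\Big).\tag{11}
$$
In particular, $\sum_s|m_s|\le(2+\Gamma)\sqrt\Phi$.

**Step 2: Concentration.** The predetermined variable $c_s=\tau\|k_s\|_1+1$ bounds $|u_s|$ and lies in $[1,n+1]$. For $|y|\le\frac12$ we have $\exp(y-y^2)\le1+y$. So, on the event $|\lambda|c_s\le\frac12$,
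$$
E_s\exp(\lambda u_s-\lambda^2u_s^2)\le1+\lambda m_s\le\exp(\lambda m_s).
$$
By iterated expectations and Markov's inequality, for each fixed $\lambda$,
$$
\sum_s1\{|\lambda|c_s\le\tfrac12\}\,\{\lambda(u_s-m_s)-\lambda^2u_s^2\}\le L
$$
with probability at least $1-\exp(-L)$. By the choice of $L$, with probability at least $1-\alpha$ this holds simultaneously at all $N$ grid points and for all $\lambda=\pm2^{-j}$, $1\le j\le3T$. We work on that event.

Let $V=\sum_su_s^2+4L\max_sc_s^2$. Then $4\le V/L\le(n+4)(n+1)^2$, so one of these values of $|\lambda|$ lies in $(\frac12\sqrt{L/V},\sqrt{L/V}]$. For that value all the indicators equal one. Using both signs,
$$
\Big|\sum_s(u_s-m_s)\Big|\le\frac L{|\lambda|}+|\lambda|V\le3\sqrt{LV}.\tag{12}
$$

**Step 3: Coverage.** If $S<36L$, coverage is automatic. Suppose $S\ge36L$, so that $n\ge L$. The constant function one is in $\mathcal G$, which gives $1\le\operatorname{bias}(k_s)+\|k_s\|_1$. Lemma 1 then implies $c_s\le3\sqrt{\Phi/L}$.

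Put $\Delta=\widehat g(z)-\theta$. We have $\sum_su_s=S\Delta$ and
$$
\sum_su_s^2\le\sum_s(k_s^\top y_s-\theta x_s)^2=\mathrm{RSS}+S\Delta^2.
$$
Hence $V\le\mathrm{RSS}+S\Delta^2+36\Phi$. By (11) and (12),
$$
S|\Delta|\le(2+\Gamma)\sqrt\Phi+3\sqrt{L\cdot\mathrm{RSS}}+3\sqrt{LS}\,|\Delta|+18\sqrt{L\Phi}.
$$
Since $3\sqrt{LS}\le S/2$, we obtain $|\Delta|\le\widehat w(z)$. The Lipschitz bound extends coverage from the grid to $[0,1]$. This proves part (a).

**Step 4: The expected criterion.** From now on the DGP is regular and $N\ge T^{1-1/q}$. Then $1/N\le\eta\le\tau/T$, and $L\asymp\log N$ because $T\le N^2$.

Take $k$ from Lemma 2, and write $\widetilde z_j$ for the state of unit $i(j,s)$. By (2), $k^\top y_s-\theta x_s$ is the sum of five terms.

1. The response error $x_s\{\sum_jk_jg(\widetilde z_j)-\theta\}$ is bounded by $\operatorname{bias}(k)+\|k\|_1d_s$. Here $Ed_s^2\le CL^2/N^2\le CL/N\le CL\tau^2/T$.
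2. The aggregate term $\sum_jk_jF_{t_s}(z_j)$ has second moments that sum over $s$ to at most $T\,E(k^\top\mathbf F)^2$.
3. The interpolation error is $\sum_jk_j\{F_{t_s}(\widetilde z_j)-F_{t_s}(z_j)\}$. Any point lies in at most $2Nd_s+1$ of the intervals joining $z_j$ to $\widetilde z_j$. So its square is at most $\|k\|_2^2(2Nd_s+1)\|F_{t_s}\|_{BV}^2$. By Cauchy–Schwarz and Assumption 3, this has mean at most $CL\|k\|_2^2$.
4. The idiosyncratic term is $\sum_jk_j\varepsilon_{i(j,s),t_s}$. Each unit serves at most $2Nd_s+1$ grid points, so its second moment is at most $CL\|k\|_2^2$.
5. The clipping error has second moment at most $\|k\|_1^2\tau^2/T$, by Step 1.

Summing over $s$ and adding the penalties gives
$$
E\Phi\le E\Psi_n(k,\theta)\le C\big\{T^2\operatorname{bias}(k)^2+T\,E(k^\top\mathbf F)^2+LT\|k\|_2^2+L\tau^2(\|k\|_1+1)^2\big\}.
$$
Since $\tau=BT\eta$ and $\eta\le\omega(z)$, Lemma 2 yields
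$$
E\Phi\le CLT^2\omega(z)^2.\tag{13}
$$

**Step 5: Expected width.** We have $k_s^\top y_s-\theta x_s=e_s+(\beta_s-\theta)x_s$. Multiplying by $x_s$ and taking conditional expectations,
$$
(\beta_s-\theta)E_sx_s^2=m_s-E_s[x_se_s].
$$
Since $E_sx_s^2\ge1/C_0$, Lemma 1 gives
$$
\sqrt{\mathrm{RSS}}\le\sqrt{2\Phi}+C_0\Big(\sum_sm_s^2\Big)^{1/2}+C_0\Big(\sum_sE_se_s^2\Big)^{1/2}.
$$
The gap condition and $n\le N\tau$ imply $E\Gamma^2\le CL$ and $E\sum_sd_s^2/(\tau^2L)\le C$. By (11), Lemma 1 and Cauchy–Schwarz, $E\sqrt{\mathrm{RSS}}\le C\sqrt{E\Phi}$. So the expression in braces in (6) has mean at most $C\sqrt{L\,E\Phi}$, which is at most $CLT\omega(z)$ by (13).

It remains to control $S$. Chebyshev's inequality for the martingale $\sum_s(x_s^2-E_sx_s^2)$ gives
$$
P\{S<n/(2C_0)\}\le4C_0^2/n\le C\omega(z).
$$
The width never exceeds two, so this event contributes at most $C\omega(z)$. If $n/(2C_0)\ge36L$, its complement contributes at most $CL\omega(z)$. If $n/(2C_0)<36L$, then $L\omega(z)\ge L/T\ge c$ and the bound is immediate.

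This proves part (b) at grid points. It extends to all states because $\omega$ is 1-Lipschitz and $1/N\le\eta\le\omega(z)$. ∎

## References

Ablay, M., Xu, M. and Wang, E. (2026). When does $N$ buy precision? Heterogeneous responses to aggregate shocks in micro panels. arXiv:2611.00677.

Almuzara, M. and Sancibrián, V. (2025). Micro responses to macro shocks. Working paper.

Arkhangelsky, D. and Korovkin, V. (2019). On policy evaluation with aggregate time-series shocks. arXiv:1905.13660.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.

Ball, K., Carlen, E. A. and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115.

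Berger, M., Hermann, P. and Holzmann, H. (2023). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Annals of Statistics* 39.

Chen, J. (2023). Synthetic control as online linear regression. *Econometrica* 91.

David, J. M., Giacomini, R., Jiao, X. and Wang, W. (2026). Causal state-dependent local projections. arXiv:2605.05404.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics* 44.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

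Gentile, C. (2003). The robustness of the $p$-norm algorithms. *Machine Learning* 53.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.
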